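# A Short Proof of the Primal and Dual Variance Bounds for Stochastic Estimation of the Potts Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Bashabsheh and Mao bounded, from above and below, the asymptotic variances of two partition function estimators on the normal factor graph (NFG) of the two-dimensional Potts model and on its dual. Their eight inequalities show that the primal NFG suits high temperatures and the dual suits low temperatures. We derive all eight from the second moment of one likelihood ratio, which is at most the largest value of the ratio and at least any single term of its defining sum. The proof is self-contained. It also halves the exponent in two of the upper bounds and removes a parity assumption on the lattice size.

## I. Introduction

Many problems in physics, inference and coding ask for the normalizing constant $Z$ of a Boltzmann distribution

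$$p_{\rm B}(x)=\frac{e^{-\beta E(x)}}{Z},$$

where $x$ is a configuration of $N$ spins, $E(x)$ is its energy, and $\beta>0$ is the inverse temperature. This constant, the *partition function*, is a sum of exponentially many terms and is commonly estimated by sampling.

Molkaraie and Loeliger [2] found in simulations of the Ising model that, at low temperature, sampling works better on the dual NFG. Building on Potamianos and Goutsias [3], Al-Bashabsheh and Mao explained this for the $q$-ary Potts model. Their main result [1, Propositions 1 and 2] bounds the asymptotic variances of the uniform and Ogata–Tanemura (OT) estimators on both NFGs. Its proof sets up twelve two-sided estimates, on the unnormalized distribution $f$, on $1/f$, and on the sums of $f$, $1/f$ and $f^2$. It then combines them in eight separate chains of inequalities. Later work [4], [5, Appendix A] refines the analysis of the uniform estimator for $q=2$ and $N\to\infty$, using Onsager's solution.

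In this paper we prove the result of [1] by one argument that covers both estimators and both NFGs. After normalization, each estimator is determined by an average of likelihood ratios $W$ between the model distribution and the uniform distribution. Changing the estimator just exchanges the two distributions. All four upper bounds then become the single inequality $\mathbb E[W^2]\le\max W$, and each lower bound comes from one term of $\mathbb E[W^2]$.

The tools are standard. The expression of the variance as a chi-squared divergence appears in [4], [5] for uniform sampling, and in [6], [7] for reverse importance sampling, which includes the OT estimator. Bounding the second moment of an importance weight by its maximum is also familiar (see, e.g., [8]). Our passage to the limit is an elementary case of the delta method for moments [9]. The use of extreme configurations in the lower bounds, including estimate (7) below, comes from [1]. What we add is the reduction of the whole result to one short lemma.

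Section II fixes the model and the estimators, and Section III contains the proof. Section IV applies the lemma to other interactions.

## II. Preliminaries

### A. Model

Let $q\ge2$, $L\ge2$ and $N=L^2$. The sites form an $L\times L$ torus, and each site has a directed *bond* to its right neighbor and another to its lower neighbor. There are $2N$ bonds, and the rows and columns partition them into cycles. For $x\in\mathbb Z_q^N$, call a bond *broken* if its two ends carry different spins, and let $d(x)$ be the number of broken bonds. In the convention of [1], the Potts energy is $E(x)=2d(x)-2N$.

### B. NFG Representation and Duality

For an NFG $\mathcal H$ with nonnegative local functions, let $f_{\mathcal H}$ be their product and $\mathcal X_{\mathcal H}$ its support, a finite set assumed nonempty. Put $Z_{\mathcal H}:=\sum_x f_{\mathcal H}(x)$ and $p_{\mathcal H}:=f_{\mathcal H}/Z_{\mathcal H}$.

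The primal NFG $\mathcal G$ has a factor $\kappa(x_i-x_j)$ for each bond $(i,j)$, where $\kappa$ equals $e^\beta$ at zero and $e^{-\beta}$ elsewhere. Thus

$$\mathcal X_{\mathcal G}=\mathbb Z_q^N,\qquad p_{\mathcal G}(x)\propto e^{-2\beta d(x)}.\tag{1}$$

The dual NFG $\mathcal G'$ has a variable $y_e\in\mathbb Z_q$ and a factor $\widehat\kappa(y_e)$ for each bond $e$, and a parity check at each site. Its support $\mathcal X_{\mathcal G'}$ is the set of *flows*: assignments in which, at every site, the two incoming values and the two outgoing values have the same sum modulo $q$. Following [1], write

$$A_{k,\beta}:=1+(k-1)e^{-2\beta},\qquad r:=A_{q,\beta}/A_{0,\beta}>1.$$

The Fourier transform $\widehat\kappa$ equals $e^\beta A_{q,\beta}$ at zero and $e^\beta A_{0,\beta}$ elsewhere. With $|y|$ denoting the number of nonzero entries of a flow $y$, this gives

$$p_{\mathcal G'}(y)\propto r^{-|y|}.\tag{2}$$

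With these normalizations, NFG duality gives $Z_{\mathcal G'}=q^NZ_{\mathcal G}$ [5, Eq. (21)], so either NFG can be used to estimate $Z$. The proofs below do not use this identity.

### C. Estimating the Partition Function by Sampling an NFG

Let $n:=|\mathcal X_{\mathcal H}|$, and let $u\equiv1/n$ be the uniform distribution on $\mathcal X_{\mathcal H}$. The OT estimator [10] and the uniform estimator are

$$Z^{\rm OT}_{\mathcal H}(M):=n\Big(\frac1M\sum_{i=1}^M\frac1{f_{\mathcal H}(Y_i)}\Big)^{-1},\qquad Y_i\sim p_{\mathcal H},\tag{3}$$

$$Z^{\rm U}_{\mathcal H}(M):=\frac nM\sum_{i=1}^M f_{\mathcal H}(Y_i),\qquad Y_i\sim u.\tag{4}$$

As in the analysis of [1], the samples are independent. The quantities to be bounded are

$$V^{\rm OT}_{\mathcal H}:=\lim_{M\to\infty}M\operatorname{Var}\big[\log Z^{\rm OT}_{\mathcal H}(M)\big],\qquad V^{\rm U}_{\mathcal H}:=\lim_{M\to\infty}M\operatorname{Var}\big[\log Z^{\rm U}_{\mathcal H}(M)\big].$$

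## III. Convergence Behaviour of the Estimators

Both variances are controlled by the largest and smallest probabilities of the model.

**Lemma 1.** *Let $p_{\max}$ and $p_{\min}$ be the extreme values of $p_{\mathcal H}$ on $\mathcal X_{\mathcal H}$, and let $\rho:=p_{\max}/p_{\min}$. Then both limits exist, and*

$$\frac{\rho}{n^2}\le1+V^{\rm OT}_{\mathcal H}\le\rho,\qquad n\,p_{\max}^2\le1+V^{\rm U}_{\mathcal H}\le\rho.\tag{5}$$

*Proof.* Take $(a,b):=(p_{\mathcal H},u)$ for the uniform estimator and $(a,b):=(u,p_{\mathcal H})$ for the OT estimator, so that $Y_i\sim b$ in both cases. The ratios $W_i:=a(Y_i)/b(Y_i)$ have mean $1$. They lie in $[1/\rho,\rho]$, because $a$ and $b$ both take values in $[p_{\min},p_{\max}]$. Let $S$ be the average of $W_1,\dots,W_M$. By (3) and (4), the estimator equals $Z_{\mathcal H}S^{\pm1}$, so its logarithm has the same variance as $\log S$.

From $1-1/S\le\log S\le S-1$ we get

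$$0\le S-1-\log S\le (S-1)^2/S\le\rho\,(S-1)^2,$$

and independence gives

$$\mathbb E[(S-1)^4]=\frac{M\,\mathbb E[(W_1-1)^4]+3M(M-1)\operatorname{Var}[W_1]^2}{M^4}=O(M^{-2}).$$

By the triangle inequality in $L^2$, the standard deviations of $\log S$ and $S$ therefore differ by $O(1/M)$. Since $M\operatorname{Var}[S]=\operatorname{Var}[W_1]$, the limit $V$ exists and

$$1+V=\mathbb E[W_1^2]=\sum_x\frac{a(x)^2}{b(x)}.\tag{6}$$

For the upper bounds, $\mathbb E[W_1^2]\le\rho\,\mathbb E[W_1]=\rho$. For the lower bounds, keep only the largest term of the sum. It is $np_{\max}^2$ for the uniform estimator, and $1/(n^2p_{\min})\ge\rho/n^2$ for the OT estimator. ∎

It remains to read off $\rho$ and $p_{\max}$ for the two NFGs.

**Proposition 1.** *On the primal NFG of the Potts model, with $n=|\mathcal X_{\mathcal G}|$,*

$$\frac{e^{2N\beta}}{n^2}-1\le V^{\rm OT}_{\mathcal G}\le e^{4N\beta}-1,$$

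$$\frac{n}{\big(q+(n-q)e^{-8\beta}\big)^2}-1\le V^{\rm U}_{\mathcal G}\le e^{4N\beta}-1.$$

*Proof.* We have $\min d=0$ and $N\le\max d\le2N$, since the average of $d$ over all configurations is $2N(1-1/q)\ge N$. By (1), $e^{2N\beta}\le\rho\le e^{4N\beta}$.

A nonconstant $x$ has a nonconstant row or column, say a row. A second row is either nonconstant too, or differs from the first in some column, which is then nonconstant. So $x$ is nonconstant on two cycles with no common bond, and it breaks at least two bonds in each. Hence $d(x)\ge4$ for all but the $q$ constant configurations, and

$$1/p_{\max}=\sum_xe^{-2\beta d(x)}\le q+(n-q)e^{-8\beta}.\tag{7}$$

Now apply (5). ∎

**Proposition 2.** *On the dual NFG of the Potts model, with $n=|\mathcal X_{\mathcal G'}|$,*

$$\frac{r^{2N}}{n^2}-1\le V^{\rm OT}_{\mathcal G'}\le r^{2N}-1,$$

$$\frac{n}{\big(q+(n-q)A_{0,\beta}\big)^2}-1\le V^{\rm U}_{\mathcal G'}\le r^{2N}-1.$$

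*Proof.* The all-zero and all-one assignments are flows, so $\rho=r^{2N}$ by (2). Since $1/r\le A_{0,\beta}\le1$,

$$1/p_{\max}=\sum_yr^{-|y|}\le1+(n-1)A_{0,\beta}\le q+(n-q)A_{0,\beta}.$$

Now apply (5). ∎

These statements contain Propositions 1 and 2 of [1]. The four lower bounds and the two OT upper bounds are identical to theirs. For the uniform estimator, [1] has the larger upper bounds $e^{8N\beta}-1$ and $r^{4N}-1$. Proposition 2 of [1] also assumes that $N$ is even, which the all-one flow makes unnecessary. Finally, [1] obtains the limits from a first-order approximation and a reference to the delta method, whereas Lemma 1 proves their existence and value directly.

The opposite dependence on temperature can be seen from the bounds, using $r=1+q/(e^{2\beta}-1)$ and $|\mathcal X_{\mathcal G'}|=q^{N+1}$ [5, Section IV-A]. For fixed $q$:

| | Primal NFG | Dual NFG |
|---|---|---|
| Both variances tend to zero when | $N\beta\to0$ | $Ne^{-2\beta}\to0$ |
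| $V^{\rm OT}$ grows exponentially in $N$ for fixed | $\beta>\log q$ | $\beta<\frac12\log\frac{2q-1}{q-1}$ |
| The lower bound on $V^{\rm U}$ tends to | $q^{N-2}-1$ as $\beta\to\infty$ | $q^{N-1}-1$ as $\beta\to0$ |

## IV. Concluding Remarks: Beyond the Potts Model

Al-Bashabsheh and Mao attribute the reversal to an exchange of nearly uniform and nearly concentrated distributions under duality, and they expect it for other interactions. Lemma 1 measures these two properties by $\rho$ and $p_{\max}$, and it applies unchanged to other models. For any positive $\kappa$, the primal NFG has $\rho\le(\max\kappa/\min\kappa)^{2N}$. If $\widehat\kappa$ is also positive, the dual NFG has exactly $\rho=(\max\widehat\kappa/\min\widehat\kappa)^{2N}$, because every constant assignment is a flow.

An example is the clock model, $\kappa(x)=e^{\beta\cos(2\pi x/q)}$. The positivity of its transform [1, Lemma 1] follows from the classical generating series of the modified Bessel functions. With $\omega:=e^{2\pi\sqrt{-1}/q}$,

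$$\kappa(x)=e^{\beta\omega^x/2}\,e^{\beta\omega^{-x}/2}=\sum_{j,k\ge0}\frac{(\beta/2)^{j+k}}{j!\,k!}\,\omega^{(j-k)x},$$

and every character of $\mathbb Z_q$ receives a positive coefficient. For $q=4$, the extreme values of $\widehat\kappa$ are $2\cosh\beta\pm2$. Both asymptotic variances are then at most $e^{4N\beta}-1$ on the primal NFG and at most $\coth^{4N}(\beta/2)-1$ on the dual. The first bound vanishes as $\beta\to0$, and the second as $\beta\to\infty$.
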